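# A square-root law for affine policies in network reliability estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well, in the worst case, an affine routing policy can bound the probability that random link failures overload a network. We consider bidirected $2w$-edge-connected networks with $m$ links of capacity at least one, whose traffic can be routed with load at most $u<1/(2w)$ per link. Here $w\ge2$ and $u$ are constants, and a uniformly random set of $b=pm$ links fails, where $2w\le b\le m^{1-1/w}$. First, we construct networks that are overloaded with probability $\Theta(m^2p^{2w})$, but on which every affine policy for the lifted flow formulation used by Chandra and Tawarmalani (Math Program 196:309–345, 2022) fails with probability $\Omega(mp^w)$. The same bound holds for policies of degree $D<w$ when $b\ge m^{1-1/D}$. Second, we show that every network in the class has an affine policy that fails with probability $O(mp^w)$. Third, we show that $O(m)$ affine policies together attain $O(m^2p^{2w})$. These policies are computable in polynomial time. The matching bounds for a single policy extend to heavier loads, with exponent $\lceil(1-u)w\rceil$, whenever $(1-u)w>1$ is not an integer.

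**Keywords** Network reliability · Affine policies · Chance-constrained optimization · Electrical flows

**Mathematics Subject Classification** 90C17 · 68M15 · 90B25 · 05C21

## 1 Introduction

This paper concerns the *network reliability problem* (NR), which asks for the probability that the traffic of a network can no longer be routed after random link failures. Chandra and Tawarmalani [4] bound this probability in polynomial time. For each number of failures, they restrict the routing to be an affine function of the failure vector, and then measure the scenarios in which this policy violates a constraint. The measuring step can be made arbitrarily accurate, so the quality of the bound rests on the policy. They experiment with four ways of choosing it. We ask how far any choice could improve the bound.

Known guarantees for affine policies compare worst-case costs [1, 7]. Protection routings are likewise designed against a prescribed set of failures [5, 6, 15]. Neither type of result controls the probability of failure outside that set. When only connectivity matters, a ring of parallel edges is the least reliable graph of a given even connectivity [9], and the probability of disconnection can be approximated efficiently [8]. These results involve neither capacities nor policies. The closest structural results are the low-congestion cycle covers of [12] and the light fault-tolerant spanners of [2], where tree packing produces a sharp factor of two in the number of tolerated faults. To our knowledge, the failure probability of the best affine policy for NR has not been determined before. We show that a factor of two is lost in its exponent, and determine its worst-case value up to a constant factor.

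In Sect. 2, we define the class of networks and the policies. In Sect. 3, we construct networks on which, under light load, the best affine bound is of the order of the square root of the true probability. In Sect. 4, we prove a matching upper bound for the entire class. Its main ingredient is a system of bypass flows in which each link carries a substantial share of only a bounded number of bypasses. We derive this system from an inequality for effective resistances. Finally, in Sect. 4.1, we show that, under light load, linearly many policies recover the worst-case order of the true probability.

**Notation:** For a set $I$, we write $x^I=\prod_{l\in I}x_l$ and $a(I)=\sum_{l\in I}a_l$; $\mathbb 1_S$ is the indicator of $S$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on $w$ and $u$.

## 2 Covering bad failures using policies

Let $G$ be a simple undirected graph with node set $V$. Each edge gives two opposite *links*. Let $E$ be the set of links and $m=|E|$. Link $e$ has capacity $c_e$, the traffic from $i$ to $t$ is $d_{it}\ge0$, and $x_e=1$ indicates that $e$ has failed. With utilization fixed at one, the lifted formulation Slack-MLU$(x)$ of [4] is

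$$\sum_{t\in V}y_{et}\le c_e(1-x_e)+a_e\qquad\forall e\in E,\tag{1a}$$

$$\sum_{e:\,\mathrm{tail}(e)=i}y_{et}-\sum_{e:\,\mathrm{head}(e)=i}y_{et}=d_{it}+a_{it}\qquad\forall i\ne t,\tag{1b}$$

$$y,a\ge0,\tag{1c}$$

where $a_{it}=0$ if $\langle i,t\rangle\notin E$. Let $\mathcal F$ be the set of $x\in\{0,1\}^E$ for which (1) is infeasible. By Proposition 4 of [4], these are exactly the scenarios in which no rerouting carries the traffic.

**Definition 1** A *policy of degree $D$* is a map $x\mapsto(y(x),a(x))$ whose coordinates are polynomials of degree at most $D$. It is *affine* if $D=1$. It *fails* at $x$ if $(y(x),a(x))$ violates (1).

Let $\Pr_b$ be the uniform distribution on scenarios with exactly $b$ failed links, and let $p=b/m$. Then

$$\mathbb E_b[x^I]\le p^{|I|}\qquad\forall I\subseteq E.\tag{2}$$

We write $\Lambda(b)=\Pr_b(\mathcal F)$, and denote by $\Lambda_D(b)$ the least failure probability of a policy of degree $D$. The policy may depend on $b$. Every policy fails on all of $\mathcal F$, so $\Lambda(b)\le\Lambda_D(b)$. The G-, C-, B-, and W-cuts of [4] each describe the failure set of an affine policy. The probabilities that they estimate are therefore at least $\Lambda_1(b)$.

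We fix an integer $w\ge2$ and a rational $u\in(0,1)$, and assume the following.

**(A1)** $G$ is $2w$-edge-connected.

**(A2)** Every capacity is at least one. Without failures, the traffic has a routing $r$ with $\sum_tr_{et}\le u$ for all $e\in E$.

Let $s=(1-u)w$ and $k=\lceil s\rceil$. Thus, $s$ is the spare capacity of $w$ unit links that each carry load $u$. We also assume:

**(A3)** $s>1$, and $s$ is not an integer.

## 3 Lower bounding via moment matching

For even $n\ge4$, let $R_n$ consist of cliques $V_1,\dots,V_n$, each on $2w+1$ nodes and indexed modulo $n$. Consecutive cliques are joined by a matching of $w$ edges. A *bundle* is the set of $w$ links from one clique to an adjacent one. Bundle links have capacity one, and clique links have capacity $5w$. There are $u$ units of traffic from the tail to the head of each bundle link, and there is no other traffic.

Every cut splits a clique or contains two matchings, so (A1) holds. Direct routing gives (A2). The number of links is $m=4w(w+1)n$.

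For even $t$, we call the bundle from $V_{t-1}$ to $V_t$ *forward*, and the bundle from $V_{t+1}$ to $V_t$ *backward*. Let $j_B$ be the number of failed links in bundle $B$. If $j_B>s$, some traffic must travel around the ring. A single linear function records the direction in which it does so.

**Lemma 1** *There is a linear function $\Psi(y)$, independent of $x$, such that every solution of (1) on $R_n$ satisfies $\Psi\ge j_B-s$ for all forward bundles $B$, and $-\Psi\ge j_B-s$ for all backward bundles $B$.* □

Under a policy of degree $D$, $\Psi$ is a polynomial of degree at most $D$ in $x$. Its sign must distinguish an overloaded forward bundle from an overloaded backward bundle. We show that a few failures elsewhere in the ring prevent this.

**Theorem 1** *Assume (A3). For all sufficiently large even $n$, the network $R_n$ has the following properties.*

1. *$\Lambda(b)=O(m^2p^{\lfloor2s\rfloor+1})$ for all $b$.*
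2. *If $2k\le b\le m/2$, then $\Lambda_1(b)=\Omega(\min\{1,mp^k\})$ and $\Lambda(b)=\Omega(\min\{1,mp^k\}^2)$.*
3. *If $2\le D<k$ and $m^{1-1/D}\le b\le m/2$, then $\Lambda_D(b)=\Omega(\min\{1,mp^k\})$.* □

**Remark 1** Let $u<1/(2w)$, so that $k=w$ and $\lfloor2s\rfloor+1=2w$. At $b=2w$, Theorem 1 gives $\Lambda_1(b)/\Lambda(b)=\Omega(m^{w-1})$. Rejection sampling from the failure set of an affine policy, as in Sect. 4.1 of [4], then needs $\Omega(m^{w-1})$ samples on average to find one point of $\mathcal F$. Since $w$ is arbitrary, no fixed polynomial bounds this loss over all networks. □

**Remark 2** The loss persists as links become more reliable. Let $u<1/(2w)$, and let links fail independently with probability $\pi\le1/m$. Exactly $2w$ links fail with probability $\Omega((m\pi)^{2w})$. Hence, even with a separate affine policy for each $b$, the resulting bound is $\Omega(m^{w+1}\pi^{2w})$. The true probability is $O(m^2\pi^{2w})$, because the proof of Part 1 uses only (2). □

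## 4 Attaining the bound using electrical bypass flows

For each link $l$, let $(f_{el})_{e\in E}\ge0$ be a unit flow from its tail to its head. The flow may use $l$ itself. As in [15], consider the affine policy

$$a_l(x)=x_l,\qquad y_{et}(x)=r_{et}+\sum_{l:\,\mathrm{head}(l)=t}f_{el}x_l.\tag{3}$$

It satisfies (1b) and (1c) in every scenario, and the right-hand side of (1a) is at least one. Its failure set is therefore contained in the union of the sets

$$S_e=\Big\{x:\sum_lf_{el}x_l>1-u\Big\},\qquad e\in E.\tag{4}$$

Splitting each bypass equally over $2w$ edge-disjoint paths shows that $\Lambda_1(b)=0$ for $b\le2s$. For larger $b$, this choice can be poor, since many bypasses may share a link. To control the sharing, we first bound the energy of bypasses.

Consider a graph $H$ with arbitrarily oriented edges and resistances $\rho_e>0$, whose sum is $\rho(H)$. For an edge $l$ that is not a bridge, let

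$$\lambda_l(\rho)=\min\Big\{\sum_e\rho_ez_e^2: z\text{ is a circulation in }H,\ z_l=1\Big\},$$

where circulations may take either sign. This is $\rho_l$ plus the effective resistance between the ends of $l$ in $H-l$.

**Lemma 2** *For every spanning tree $T$ of a connected graph $H$, we have $\sum_{l\notin T}\lambda_l(\rho)\le3\rho(H)$.* □

The restriction to $l\notin T$ is essential, since on a cycle every edge has $\lambda_l=\rho(H)$. We combine Lemma 2 with the localization theorem of Schild, Rao, and Srivastava [14] to obtain the following flows.

**Proposition 1** *Suppose that $G$ has $w$ edge-disjoint spanning trees, and let $\delta\in(0,1]$. There are unit bypass flows such that, for all links $e$,*

$$\max_lf_{el}\le\frac1w+\delta,\qquad\sum_lf_{el}^2\le\frac{28}{\delta},\qquad\sum_lf_{el}=O\Big(\frac{\log^2m}{\delta}\Big).\tag{5}$$

□

The theorem of Nash-Williams and Tutte [11] states that $w$ such trees exist if and only if every partition of $V$ into $q$ parts has at least $w(q-1)$ crossing edges. Under (A1), a partition with $q\ge2$ has at least $wq$ crossing edges, so Proposition 1 applies.

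For small $\delta$, the first bound in (5) ensures that $k-1$ failures cannot overload a link. The second shows that only a bounded number of links contribute substantially to its load. The third makes the remaining contributions negligible.

**Theorem 2** *Assume (A1)–(A3). We can compute, in polynomial time, a policy of the form (3) such that $\sum_e\Pr_b(S_e)=O(mp^k)$ for every $b$ with $mp^k\le1$. In particular, $\Lambda_1(b)=O(\min\{1,mp^k\})$ for all $b$.* □

### 4.1 Better bounds by combining policies

A *sliced low-weight polytope* (SLWP) is defined by one general inequality and a constant number of inequalities with polynomially bounded integer coefficients. Its probability admits a deterministic fully polynomial approximation scheme [4, Sect. 3]. Since $\mathcal F$ lies in the failure set of every policy, we can tighten the cover by intersecting several failure sets.

**Theorem 3** *Assume (A1)–(A3) and $s-uk>k-1$. We can compute $O(m)$ affine policies in polynomial time with the following property. Whenever $mp^k\le1$, the scenarios with $b$ failures in which all these policies fail are covered by $O(m^2)$ explicit SLWPs, whose probabilities under $\Pr_b$ sum to $O(m^2p^{2k})$.* □

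If $u<1/(2w)$, then $k=w$, and both (A3) and the additional hypothesis hold. The three theorems then give the following.

**Corollary 1** *Let $u<1/(2w)$ and $2w\le b\le m^{1-1/w}$. Every network satisfying (A1) and (A2) has*

$$\Lambda_1(b)=O(mp^w)\qquad\text{and}\qquad\Lambda(b)=O(m^2p^{2w}).$$

*Both orders are attained simultaneously by $R_n$, for large even $n$. An upper bound on $\Lambda(b)$ of the second order can be computed deterministically in polynomial time.* □

## 5 Conclusions

Under (A1)–(A3), we determined the worst-case failure probability of the best affine policy up to a constant factor for $2k\le b\le m/2$. Under light load, it is of the order of the square root of the worst-case probability under optimal rerouting, and linearly many policies close this gap. The upper bounds are tight over the class, but need not be tight for each network. The lower bound concerns one policy for (1) per value of $b$, and does not apply to the V-cuts that [4] obtains by integer programming. We leave open whether linearly many policies close the gap when $s-uk\le k-1$.

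## A List of assumptions

1. Throughout, $w$ and $u$ are constants, and opposite links are separate coordinates of $x$.
2. The networks of Sect. 3 satisfy (A1) and (A2) by construction. Theorem 1 uses (A3) to ensure that $k>s$.
3. Theorems 2 and 3 use connectivity (A1) and the load bound (A2). Theorem 3 also requires $s-uk>k-1$.

## B Proof of Lemma 1

For even $t$, let $y^t_e=\sum_{v\in V_t}y_{ev}$. Summing (1b) gives the net outflow of $y^t$ from each clique $V_i\ne V_t$. It equals $uw+a(B)$ if there is a bundle $B$ from $V_i$ to $V_t$, and is zero otherwise. Hence the net flow of $y^t$ from $V_{i+1}$ to $V_i$ has the same value, say $\psi_t$, for all $i\notin\{t-1,t\}$. Let $\Psi=\sum_{t\text{ even}}\psi_t$.

Let $B$ be the forward bundle entering $V_t$. Conservation at $V_{t-1}$ and $y\ge0$ give $y^t(B)\ge uw+a(B)-\psi_t$. For every other even $t'$, neither end of $B$ is $V_{t'}$, so $y^{t'}(B)\ge-\psi_{t'}$. Summing (1a) over $B$, we obtain

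$$uw+a(B)-\Psi\le w-j_B+a(B),$$

which is the first claim. For a backward bundle, the same argument applies with the sign of every $\psi$ reversed. □

## C Proof of Theorem 1

*Upper bound on $\Lambda(b)$.* Suppose that every clique remains strongly connected, and that $j_B+j_{B'}\le2s$ for all distinct bundles $B,B'$. Then at most one bundle $B$ has $j_B>s$. Route all traffic across its own bundle, except for an amount $j_B-s$ of the traffic of $B$, which goes the other way around the ring. Each bundle $B'$ on that route has spare capacity $s-j_{B'}\ge j_B-s$. At most $5uw$ units of traffic meet any clique, so they can be routed inside it along simple paths. Thus $x\notin\mathcal F$.

A clique loses strong connectivity only if at least $2w$ of its links fail. By (2),

$$\Lambda(b)=O(m^2p^{\lfloor2s\rfloor+1})+O(mp^{2w}).$$

Part 1 follows because $\lfloor2s\rfloor+1\le2w$.

*Two lists with equal moments.* Fix $1\le D<k$. By Newton's forward difference formula, there are integers $\mu_0,\dots,\mu_D$ such that $g(k)=\sum_j\mu_jg(j)$ for every polynomial $g$ of degree at most $D$. Let the list $\alpha$ contain $k$ once, and $|\mu_j|$ copies of each $j$ with $\mu_j<0$. Let the list $\beta$ contain $\mu_j$ copies of each $j$ with $\mu_j>0$.

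The lists have equal power sums of orders $0,\dots,D$. In particular, they have the same length $q$ and the same sum $\sigma$. For $D=1$, they are $(k,0,\dots,0)$ and $(1,\dots,1)$, and $\sigma=k$. Thus, in both Parts 2 and 3, for large $n$,

$$2\sigma\le b\le m/2\qquad\text{and}\qquad mp^D\ge1.\tag{C.1}$$

*A forced failure.* Fix a policy of degree $D$, with failure set $S$. A *frame* is a set of $q$ forward and $q$ backward bundles. A scenario *fits* a frame if its failure counts on the forward bundles are a rearrangement of $\alpha$ and those on the backward bundles are a rearrangement of $\beta$, or vice versa.

Fix a frame and a set of $b-2\sigma$ failures outside it. Assign the entries of $\alpha$ to its forward bundles and those of $\beta$ to its backward bundles, in independent uniformly random orders. In each bundle, fail a uniformly random set of the assigned size. Define a second distribution by exchanging $\alpha$ and $\beta$.

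We use the symmetrization argument of Minsky and Papert [10]. For $|I|\le D$, the expectation of $x^I$ is the product of a fixed outside factor, a forward factor, and a backward factor. If $I$ has $i_B$ links in bundle $B$, the forward factor is the average, over the orders, of

$$\prod_{B}\binom{j_B}{i_B}\Big/\binom{w}{i_B},$$

where $B$ ranges over the forward bundles of the frame. This is a symmetric polynomial of degree at most $D$ in the entries of the list. It is determined by their first $D$ power sums, so it is the same for $\alpha$ and $\beta$. The same holds for the backward factor.

Therefore $\Psi(y(x))$ has the same mean under both distributions. If the policy succeeded on both supports, Lemma 1 would make one mean at least $k-s>0$ and the other at most $s-k<0$. So $S$ contains a scenario that fits the frame and has the prescribed outside failures.

*Counting.* Let $M(x)$ be the number of frames that $x$ fits. By the preceding step and (C.1),

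$$\mathbb E_b[M\mathbb 1_S]\ge\binom{n/2}{q}^2\binom{m-2qw}{b-2\sigma}\Big/\binom mb=\Omega(m^{2q}p^{2\sigma}).\tag{C.2}$$

Let $Y_j$ count the pairs consisting of a bundle and a $j$-subset of its failed links. Let $\nu$ be the concatenation of $\alpha$ and $\beta$. Then $M\le\prod_{i=1}^{2q}Y_{\nu_i}$.

Expand the square of this product, and group its terms according to which of the $4q$ positions use the same bundle. By (2), each partition of the positions contributes at most a constant times $\prod_Cmp^{\max C}$ to the expectation. Here $C$ ranges over the classes, and $\max C$ is the largest entry of $\nu$ in the class.

The partition into singletons gives $m^{4q}p^{4\sigma}$. Any other partition omits some of the factors $mp^{\nu_i}$. It omits at most one of the two factors $mp^k$, and all the other factors are at least one by (C.1). Hence

$$\mathbb E_b[M^2]=O\big(m^{4q}p^{4\sigma}/\min\{1,mp^k\}\big).\tag{C.3}$$

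By Cauchy–Schwarz, $\Pr_b(S)\ge\mathbb E_b[M\mathbb 1_S]^2/\mathbb E_b[M^2]$. The bounds on $\Lambda_D(b)$ follow from (C.2) and (C.3).

*Lower bound on $\Lambda(b)$.* Let $M'$ count the pairs consisting of a failed $k$-subset of a forward bundle and a failed $k$-subset of a backward bundle. By Lemma 1, $M'>0$ implies $x\in\mathcal F$. For $b\ge2k$, we have $\mathbb E_b[M']=\Omega(m^2p^{2k})$. The same grouping gives $\mathbb E_b[M'^2]=O((mp^k+m^2p^{2k})^2)$. Cauchy–Schwarz completes Part 2. □

## D Proof of Lemma 2

We peel off paths of degree-two nodes, as in Rizzi's construction of light cycle bases [13]. We then compare determinants with Gram–Schmidt norms, as is customary in lattice reduction. Throughout, $\langle z,z'\rangle=\sum_e\rho_ez_ez'_e$.

If $\zeta_1,\dots,\zeta_N$ is an orthonormal basis of the circulation space of a graph, then Cauchy–Schwarz gives, for each edge $e$ that is not a bridge,

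$$\frac1{\lambda_e}=\sum_i\zeta_i(e)^2.\qquad\text{Consequently,}\quad\sum_{e\text{ not a bridge}}\frac{\rho_e}{\lambda_e}=N.\tag{D.1}$$

*An orthogonal basis of small energy.* Suppose that $N\ge1$, and ignore bridges and the nodes that their removal isolates. The remaining edges split into *threads*: components that are cycles, and maximal paths, possibly closed, whose interior nodes have degree two. In a component that is not a cycle, replacing each thread by an edge gives a multigraph of minimum degree at least three. Its number of edges is at most three times the dimension of its circulation space. Hence there are at most $3N$ threads.

Every circulation has constant absolute value on a thread, so $\lambda_e$ is constant there too. By (D.1), some thread $\theta$ has $\lambda_e\le3\rho(\theta)$ for $e\in\theta$.

Start with $H_1=H$. Choose such a thread $\theta_i$ in $H_i$, and an edge $e_i\in\theta_i$. Let $z_i$ be the circulation of least energy in $H_i$ with $z_i(e_i)=1$, and set $H_{i+1}=H_i-\theta_i$. The circulation spaces satisfy $Z_{i+1}=\{z\in Z_i:z(e_i)=0\}$, and optimality gives $z_i\perp Z_{i+1}$. We thus obtain an orthogonal basis $z_1,\dots,z_N$ of $Z_1$. Since the chosen threads are disjoint, the energies $\varepsilon_i=\langle z_i,z_i\rangle$ satisfy

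$$\sum_i\varepsilon_i\le3\rho(H).\tag{D.2}$$

*Comparison with the edges outside $T$.* Let $\gamma_i$ be the signed incidence vector of a cycle in $H_i$ with $\gamma_i(e_i)=1$. Then $z_i-\gamma_i\in Z_{i+1}$.

Fix a set $J$ of edges outside $T$, and let $I=\{i:Z_i|_J\ne Z_{i+1}|_J\}$. The fundamental cycles of $T$ show that $Z_1|_J=\mathbb R^J$, so $|I|=|J|$. By downward induction, the vectors $\gamma_h|_J$ with $h\in I$ and $h\ge i$ form a basis of $Z_i|_J$. Therefore $(z_i(l))_{i\in I,l\in J}$ is obtained from $(\gamma_i(l))_{i\in I,l\in J}$ by a unitriangular transformation, and its determinant is a nonzero integer.

Now (D.1), Hadamard's inequality, and the Cauchy–Binet formula give

$$\prod_{l\in J}\frac1{\lambda_l}\ge\det\Big(\sum_i\frac{z_i(l)z_i(l')}{\varepsilon_i}\Big)_{l,l'\in J}\ge\prod_{i\in I}\frac1{\varepsilon_i}.$$

Sort the $N$ numbers $\lambda_l$, $l\notin T$, and the $N$ numbers $\varepsilon_i$ in decreasing order. Taking $J$ to index the largest values of $\lambda$ shows that every partial sum of $\ln(\varepsilon_{(i)}/\lambda_{(i)})$ is nonnegative. Using $\ln v\le v-1$ and summation by parts,

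$$\sum_i(\varepsilon_{(i)}-\lambda_{(i)})\ge\sum_i\lambda_{(i)}\ln\frac{\varepsilon_{(i)}}{\lambda_{(i)}}\ge0.$$

The result follows from (D.2). □

## E Proof of Proposition 1

We use Theorem 1.5 of [14]. For a graph on $n$ nodes, let $A$ be its signed edge-node incidence matrix, $R$ any diagonal matrix of positive resistances, and $\Pi$ the orthogonal projection onto the column space of $R^{-1/2}A$. The theorem states that the entrywise absolute value of $\Pi$ has spectral norm $O(\log^2n)$. Hence there is a $K=O(\log^2m)$, with $K\ge1$, that bounds the corresponding norm of $Q=\mathrm{Id}-\Pi$ for every connected spanning subgraph of $G$ and all resistances.

**Lemma 3** *Let $H$ be such a subgraph, with spanning tree $T$ and resistances $\rho$. There are circulations $z^l$, for $l\notin T$, with $z^l_l=1$, $|z^l_e|\le1$, and*

$$\sum_{l\notin T}\sum_e\rho_e(z^l_e)^2\le6\rho(H),\qquad\sum_{l\notin T}\sum_e\rho_e|z^l_e|\le12K\rho(H).$$

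*Proof* Let $\rho^0=\rho$. Set $\rho^{i+1}_l=\rho_l+\lambda_l(\rho^i)/6$ for $l\notin T$, leaving the resistances on $T$ unchanged. Since $\lambda_l$ is monotone, this sequence is nondecreasing. By Lemma 2, $\rho^{i+1}(H)\le\rho(H)+\rho^i(H)/2$. So the sequence converges to some $\bar\rho\ge\rho$ with $\bar\rho(H)\le2\rho(H)$. By continuity, $\lambda_l(\bar\rho)\le6\bar\rho_l$ for $l\notin T$.

Let $z^l$ attain $\lambda_l(\bar\rho)$. Outside $l$, it is a unit flow of least energy. It is therefore acyclic, which gives $|z^l_e|\le1$. The first bound follows from Lemma 2 for $\bar\rho$.

For the second, form $Q$ with $\bar\rho$. In terms of an orthonormal basis as in (D.1), $Q_{el}=\sqrt{\bar\rho_e\bar\rho_l}\sum_i\zeta_i(e)\zeta_i(l)$ and $z^l=\lambda_l(\bar\rho)\sum_i\zeta_i(l)\zeta_i$. Thus

$$\sum_{l\notin T}\sum_e\bar\rho_e|z^l_e|\le6\sum_{l,e}\sqrt{\bar\rho_e}\,|Q_{el}|\sqrt{\bar\rho_l}\le6K\bar\rho(H).\qquad\square$$

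We now work with signed flows on the $m/2$ edges of $G$. Let $\mathcal K$ be the compact convex set of families $(g^l)_l$ in which $g^l$ is a unit flow from the tail to the head of edge $l$, and $|g^l_e|\le1/w+\delta$ for all $e$. Fix weights $\alpha,\beta\ge0$ with $\sum_e(\alpha_e+\beta_e)=1$. We claim that some $g\in\mathcal K$ satisfies

$$\frac{\delta}{28}\sum_e\alpha_e\sum_l(g^l_e)^2+\frac{\delta}{52K}\sum_e\beta_e\sum_l|g^l_e|\le1.\tag{E.1}$$

Set $\rho_e=\alpha_e+\beta_e+2/m$, so that $\rho(G)=2$. In the spirit of [2], we combine a tree from the packing with a random sample of edges. Choose $T$ uniformly from the $w$ trees. Independently, let $W$ contain each edge with probability $\delta$, independently across edges.

If $l\in T$, let $\hat g^l$ be the unit vector $\mathbf e_l$. Otherwise, let $\hat g^l=\mathbf e_l-z^l$, where $z^l$ is constructed in Lemma 3 for the graph $T\cup W\cup\{l\}$ and the tree $T$. Put $g^l=\mathbb E[\hat g^l]$. For $e\ne l$, we have $|g^l_e|\le\Pr(e\in T\cup W)\le1/w+\delta$. Also, $g^l_l=\Pr(l\in T)\le1/w$. Hence $g\in\mathcal K$.

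The flow $\hat g^l$ is independent of the event $l\in W$. So, for any convex function $\Phi$,

$$\delta\sum_l\Phi(g^l)\le\delta\sum_l\mathbb E[\Phi(\hat g^l)]=\mathbb E\Big[\sum_{l\in W}\Phi(\hat g^l)\Big].$$

All flows in the last sum come from the same graph $T\cup W$. By Lemma 3, this sum is at most $2+12=14$ for $\Phi(g)=\sum_e\alpha_eg_e^2$, and at most $2+24K\le26K$ for $\Phi(g)=\sum_e\beta_e|g_e|$. In both cases, the term $2$ accounts for the edges $l\in T$. This proves (E.1).

The left side of (E.1) is continuous and convex in $g$, and linear in $(\alpha,\beta)$. By the minimax theorem, one $g\in\mathcal K$ satisfies (E.1) for all weights. Thus $\sum_l(g^l_e)^2\le28/\delta$ and $\sum_l|g^l_e|\le52K/\delta$ for every edge $e$.

Use $g^l$ and $-g^l$ for the two links of edge $l$, placing the flow on each edge on the link indicated by its sign. A given link is used by at most one of these two flows, so (5) holds. □

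## F Proof of Theorem 2

Since $k-1<s$, there are rational constants $\delta,\eta\in(0,1)$ with

$$(k-1)(1/w+\delta)+\eta\le1-u.$$

Take the flows of Proposition 1. Set $h=2k+1$ and $\tau=\eta/(2h)$, and define

$$N_e=\{l:f_{el}>\tau\},\qquad L_e=\Big\{x:\sum_{l\notin N_e}f_{el}x_l>\eta\Big\}.$$

By (5), $|N_e|\le28/(\delta\tau^2)=O(1)$. By the choice of $\delta$ and $\eta$,

$$\mathbb 1_{S_e}(x)\le\sum_{I\subseteq N_e,\,|I|=k}x^I+\mathbb 1_{L_e}(x).\tag{F.1}$$

If $x\in L_e$, deleting fewer than $h$ terms from the sum defining $L_e$ leaves at least $\eta/2$. Choosing indices one at a time, we obtain

$$\mathbb 1_{L_e}(x)\le(2/\eta)^h\sum_{\substack{l_1,\dots,l_h\notin N_e\\\text{distinct}}}\ \prod_{i=1}^hf_{el_i}x_{l_i}.\tag{F.2}$$

At $x=(p,\dots,p)$, the right side of (F.2) is $O((p\log^2m)^{2k+1})$. This is $O(p^{2k})$ because $p\le m^{-1/k}$. By (2), $\Pr_b(L_e)=O(p^{2k})$.

Substituting (F.2) into (F.1) gives a multilinear polynomial $P_e$ with nonnegative coefficients such that

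$$\mathbb 1_{S_e}\le P_e\ \text{ on }\{0,1\}^E,\qquad P_e(p,\dots,p)=O(p^k).\tag{F.3}$$

Applying (2) and summing over $e$ proves the probability bound.

It remains to compute the policy. The routing $r$ is found by linear programming. The quadratic inequality in (5) was used only to bound $|N_e|$. It implies

$$\sum_l\max\{f_{el}-\tau/2,0\}\le14/(\delta\tau),$$

which gives the same bound on $|N_e|$. So it suffices to minimize $\max_e\sum_lf_{el}$ over unit flows that satisfy these inequalities and $f_{el}\le1/w+\delta$. This is a linear program of polynomial size. □

## G Proof of Theorem 3

Start with the policy of Appendix F. Let $\mathcal I$ be the family of all $k$-subsets of the sets $N_e$, so that $|\mathcal I|=O(m)$. For $I\in\mathcal I$, obtain $G_I$ by deleting the edges that underlie the links of $I$.

In $G_I$, a partition into $q\ge2$ parts has at least $wq-k\ge w(q-1)$ crossing edges. So $G_I$ still has $w$ edge-disjoint spanning trees, as observed in [3]. Move the flow that $r$ places on each deleted link onto its $w$ tree paths, in equal parts. Each deleted edge adds at most $u/w$ to the load of any remaining link. Thus $G_I$ satisfies (A2) with $u'=u+uk/w$, and

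$$k-1<s-uk=(1-u')w\le k.$$

The construction in Appendix F needs only the $w$ trees, (A2), and $k-1<(1-u')w$. It therefore gives a policy for $G_I$, together with sets $S^I_e$ and polynomials $P^I_e$ that satisfy (F.3). Setting $y$ and $a$ to zero on the deleted links makes it a policy for $G$, which fails only on $\bigcup_eS^I_e$. In total, we compute $O(m)$ policies by linear programming.

Suppose that all of them fail at $x$. By (F.1), either $x\in L_e$ for some $e$, or $x^I=1$ for some $I\in\mathcal I$. In the second case, for some $e$, $x$ belongs to

$$\Big\{x\in S^I_e:\sum_{l\in I}x_l\ge k\Big\}.\tag{G.1}$$

The flows are rational, so after scaling, the strict inequalities become weak inequalities with integer coefficients. Together with $\sum_lx_l=b$, each $L_e$ and each set (G.1) is then an SLWP. There are $O(m^2)$ of them.

Since $P^I_e$ contains no variable indexed by $I$, (2) bounds the probability of (G.1) by

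$$\mathbb E_b[x^IP^I_e]\le p^kP^I_e(p,\dots,p)=O(p^{2k}).$$

Each $L_e$ also has probability $O(p^{2k})$. The sum is therefore $O(m^2p^{2k})$. □

## References

1. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. **134**, 491–531 (2012)
2. Bodwin, G., Dinitz, M., Koranteng, A., Wang, L.: Light edge fault tolerant graph spanners. arXiv:2502.10890 (2025)
3. Catlin, P.A., Lai, H.-J., Shao, Y.: Edge-connectivity and edge-disjoint spanning trees. Discrete Math. **309**, 1033–1040 (2009)
4. Chandra, A., Tawarmalani, M.: Probability estimation via policy restrictions, convexification, and approximate sampling. Math. Program. **196**, 309–345 (2022)
5. Chang, Y., Jiang, C., Chandra, A., Rao, S., Tawarmalani, M.: Lancet: better network resilience by designing for pruned failure sets. Proc. ACM Meas. Anal. Comput. Syst. **3**(3), 1–26 (2019)
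6. Chang, Y., Rao, S., Tawarmalani, M.: Robust validation of network designs under uncertain demands and failures. In: NSDI, pp. 347–362 (2017)
7. El Housni, O., Goyal, V.: On the optimality of affine policies for budgeted uncertainty sets. arXiv:1807.00163 (2018)
8. Karger, D.R.: A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem. SIAM J. Comput. **29**, 492–514 (1999)
9. Lomonosov, M.V., Polesskii, V.P.: Lower bound of network reliability. Probl. Inf. Transm. **8**, 118–123 (1972)
10. Minsky, M., Papert, S.: Perceptrons. MIT Press, Cambridge (1969)
11. Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. Lond. Math. Soc. **36**, 445–450 (1961); Tutte, W.T.: On the problem of decomposing a graph into $n$ connected factors. Ibid., 221–230
12. Parter, M., Yogev, E.: Low congestion cycle covers and their applications. In: SODA (2019)
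13. Rizzi, R.: Minimum weakly fundamental cycle bases are hard to find. Algorithmica **53**, 402–424 (2009)
14. Schild, A., Rao, S., Srivastava, N.: Localization of electrical flows. In: SODA (2018). arXiv:1708.01632
15. Wang, Y., Wang, H., Mahimkar, A., Alimi, R., Zhang, Y., Qiu, L., Yang, Y.R.: R3: resilient routing reconfiguration. In: SIGCOMM, pp. 291–302 (2010)
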